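# A SHARP ORACLE INEQUALITY FOR MIXTURE CODES AT EVERY SAMPLE SIZE, WITH APPLICATION TO LINEAR MIXED EFFECTS MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract:** The mixture form of the minimum description length (MDL) principle encodes data with a Bayes marginal whose prior is chosen by the user. Code length bounds the sum of the prediction risks, but says little about any one of them. We consider independent observations from a density in a dominated model whose likelihood ratios satisfy a polynomial tail condition. For any countable list of prediction procedures, we prove that one prior, free of the sample size, has a Kullback-Leibler risk obeying an oracle inequality with leading constant one, at every sample size and every density in the model. In particular, it inherits from the list all risk bounds of order $n^{-\alpha}$, $0<\alpha<1$, with their exact constants. We apply this to linear mixed effects models with unknown covariance, bounded parameters and cluster sizes, sub-Gaussian covariates of known law, and a subexponential list of candidate models that need not be nested. A single mixture code attains Rissanen's bound, selects the true model for almost every parameter, and predicts with the efficiency expected of AIC whenever the oracle risk is at least $(\log n)^a/n$ for a certain constant $a$. The proof gives existence of the prior, not an algorithm.

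*Key words and phrases:* AIC, Bayesian prediction, data compression, linear mixed effects, minimum description length, oracle inequality.

## 1. Introduction

A mixture code describes data $y$ with $-\log\int f_\theta(y)\,\omega(d\theta)$ nats. In the MDL approach $\omega$ is a coding device and need not express any belief (Hansen and Yu (2001)), so it is natural to ask how much a good choice of $\omega$ can achieve. Li, Yao, Craiu and Zou (2014) developed such codes for linear mixed effects (LME) models with three aims. The code should attain the redundancy bound of Rissanen (1986), identify a finite-dimensional model as BIC does, and perform like AIC when the mean is infinite-dimensional. Their support for the third aim is an informal argument and simulations, and they leave open the theory for an unknown random effects covariance.

The third aim meets a difficulty that is not special to LME models. The optimality of AIC (Shibata (1981); Li (1987)) is a statement about one sample size, with an exact constant. Redundancy is a sum of risks over all earlier sample sizes. Coding arguments therefore usually give bounds in Cesàro mean (Barron (1998); Yang and Barron (1999)), and averaging a risk of order $n^{-\alpha}$ in this way changes its constant. The usual priors may also lose a logarithmic factor. Van Erven, Grünwald and de Rooij (2012) traced this loss to the catch-up phenomenon and removed it, in Cesàro mean, by replacing the mixture with a switch distribution.

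The closest general result is due to Ryabko (2018). For any set of processes on a finite alphabet and any predictor, he finds a prior whose redundancy exceeds that of the predictor by $O(\log n)$. This again concerns the sum. Complete class theorems, such as that of Brown, George and Xu (2008), do concern the individual risk, but their prior is chosen for one sample size and so does not give a code that is good as data accumulate.

We show that one prior can serve all sample sizes. For independent and identically distributed (i.i.d.) data from a model satisfying a tail condition, the ordinary Bayes predictive density of a suitable prior has, at each $n$, a risk no larger than that of any procedure on a given list at an earlier sample size, plus a remainder. At nonparametric rates, both the remainder and the change of sample size can be made negligible. The procedures are arbitrary, and no compactness, entropy or smoothness assumption is made on the model. For LME models, under the conditions of Section 4, this yields one code meeting all three aims, with efficiency understood as that of its predictive density.

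The device is described in Section 2 and its general properties are stated in Section 3. Section 4 treats LME models, and Section 5 has concluding remarks. Proofs are in the Appendix.

## 2. Mixture Codes and Prediction

### 2.1. Redundancy and individual risk

Let $\mathcal F$ be a set of probability densities with respect to a $\sigma$-finite measure, and let $Y_1,Y_2,\ldots$ be i.i.d. with density $f\in\mathcal F$. In an LME model, $Y_i$ is the whole record of subject $i$. Write $y^n=(y_1,\ldots,y_n)$, $g(y^n)=\prod_{i\le n}g(y_i)$ and $h^2(f,g)=\int(\sqrt f-\sqrt g)^2$. We use $\mathrm{KL}(f,g)$ for the Kullback-Leibler divergence and $\log_+$ for the positive part of the logarithm.

A *procedure* $q$ is a sequence of jointly measurable conditional densities $q(\cdot\,|y^t)$, $t\ge0$, which need not belong to $\mathcal F$. It defines the code $q(y^n)=\prod_{t<n}q(y_{t+1}|y^t)$. Its risk and redundancy are

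$$r_t(q,f)=E_f\,\mathrm{KL}\{f,q(\cdot\,|Y^t)\},\qquad R_n(q,f)=\sum_{t=0}^{n-1}r_t(q,f).$$

For a prior $\omega$ on $\mathcal F$, $r_t(\omega,f)$ and $R_n(\omega,f)$ refer to the Bayes predictive density $\int g\,\omega(dg|Y^t)$. Whenever we integrate over $\mathcal F$, $g(y)$ is assumed jointly measurable in $(g,y)$. This is automatic for discrete priors.

A short code can predict badly at a particular sample size.

**Proposition 1.** *There is an absolute constant $c>0$ such that, for every $n\ge1$, there are a normal location model with means in the unit ball, a prior $\omega$ on it, and a member $f$ with*

$$\sum_{t=0}^\infty r_t(\omega,f)\le\log2\qquad\text{and}\qquad r_n(\omega,f)\ge cn^{-1/2}.$$

The prior in this example puts mass $1/2$ on $f$ itself. Thus mixing a good prior with another one can destroy its individual risk, and we cannot simply mix priors designed for the separate sample sizes.

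### 2.2. The proposed device

A *codebook* is a countable family of entries $(\nu_j,L_j)$, where $\nu_j$ is a distribution on $\mathcal F$, often a point mass, and the lengths satisfy Kraft's inequality $\sum_je^{-L_j}\le1$. We add a surcharge $\sqrt{L_j}$ to each length and put

$$\pi=\sum_je^{-L_j-\sqrt{L_j}}\,\nu_j,\qquad m(y^N)=\int g(y^N)\,\pi(dg),\qquad\omega=\pi/\pi(\mathcal F).\tag{2.1}$$

The marginal density under $\omega$ is at least $m$. The user supplies three things.

1. Procedures $q_1,q_2,\ldots$ and numbers $\lambda_k$ with $\sum_ke^{-\lambda_k}\le1$.
2. An $L^1$-dense subset $\mathcal F_0$ of $\mathcal F$, possibly $\mathcal F$ itself.
3. A starting codebook, possibly empty, with Kraft sum at most $1/2$ and satisfying (C1) below.

**(C1)** There is $A\ge2$ such that, for every $f\in\mathcal F$ and $n\ge1$, some random variable $W\ge0$ with $E_fW\le A\log(n+1)$ satisfies

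$$\log\{g(Y^n)/f(Y^n)\}\le AL_j+W\quad\text{for all }j\text{ and }\nu_j\text{-almost all }g.$$

Point masses $g_j$ always satisfy (C1) with $A=2$, since $W=\log_+\sum_je^{-L_j}g_j(Y^n)/f(Y^n)$ has mean at most one. The condition matters only if continuous components are wanted.

For a codebook, $0\le t<N$ and $0<\eta\le1$, define

$$Q_{k,t,\eta}(y^N)=\int\prod_{i\le t}g(y_i)\prod_{i=t+1}^N\big\{(1-\eta)g(y_i)+\eta\,q_k(y_i|y^t)\big\}\,\pi(dg).\tag{2.2}$$

This code moves every density a small step toward the estimate that $q_k$ makes at time $t$. Let

$$Q_N(y^N)=\frac13\Big\{\sum_ke^{-\lambda_k}q_k(y^N)+\sum_je^{-L_j}\!\int\! g(y^N)\,\nu_j(dg)+\frac1{N^2}\sum_k\sum_{t=0}^{N-1}\sum_{l=1}^Ne^{-\lambda_k}Q_{k,t,1/l}(y^N)\Big\}.\tag{2.3}$$

Then $\int Q_N\le1$, and $Q_N$ increases when entries are added to the codebook. We choose the codebook so that $m$ nearly dominates $Q_N$, although $Q_N$ is built from the same codebook.

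**Lemma 1.** *The starting codebook can be enlarged by countably many point masses in $\mathcal F_0$, one of them of length $2$, so that the following holds. For every $f\in\mathcal F$ and $N\ge1$, outside an event of $P_f$-probability at most $(N+1)^{-4}$, either $Q_N(Y^N)=0$ or*

$$\log\frac{Q_N(Y^N)}{m(Y^N)}\le C\big\{\sqrt{\Delta_N}+\log(N+1)\big\},\qquad\Delta_N=\log_+\frac{f(Y^N)}{Q_N(Y^N)},\tag{2.4}$$

*where $C$ is an absolute constant.*

From now on $\omega$ is the device (2.1) of this codebook. Each term in (2.3) has its own purpose. The first makes the code short. The second, compared with (2.1), keeps the posterior on entries of small length. The third converts a bound on code length into a bound on one prediction.

The covering step in Lemma 1 descends from Ryabko (2018). Covering a target that grows during the construction is an idea from algorithmic information theory (Vereshchagin and Vitányi (2010)), as is that of a measure dominating its own transforms (Zvonkin and Levin (1970)). Barron and Cover (1991), Walker (2004) and Zhang (2006) obtain convergence from light-tailed weights, which amount to multiplying the lengths by a constant greater than one. Here the surcharge has to be of smaller order than the length, and the second term of (2.3) makes this sufficient.

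## 3. Theoretical Justification

We measure the complexity of $f$ by the best redundancy on the list,

$$K_n(f)=\inf_k\{R_{n+1}(q_k,f)+\lambda_k\}+\log^2(n+3).$$

The first result needs no condition on $\mathcal F$.

**Theorem 1.** *Under (C1) there is $C$, depending only on $A$, such that for all $f\in\mathcal F$ and $n\ge1$,*

$$E_f\int h^2(f,g)\,\omega(dg|Y^n)\le C\,\frac{K_n(f)}n.$$

The main result uses a tail condition, similar to the one under which Wong and Shen (1995) compare the two divergences.

**(C2)** There are $B<\infty$ and $0<\kappa\le1$ such that, for all $f,g\in\mathcal F$ and $u\ge4$,

$$P_f\{f(Y_1)>u\,g(Y_1)\}\le Bu^{-\kappa}h^2(f,g).$$

Since $P_f(f>4g)\le4h^2(f,g)$, every model with uniformly bounded likelihood ratios satisfies (C2). So do the LME models of Section 4.

**Theorem 2.** *Under (C1) and (C2) there is $C$, depending only on $A$, $B$ and $\kappa$, such that for all $f\in\mathcal F$, $n\ge1$, $k$, $0\le t\le n$ and $0<\eta\le1$,*

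$$r_n(\omega,f)\le r_t(q_k,f)+C\left\{\frac{\sqrt{K_n(f)}+\lambda_k}{\eta\,(n+1-t)}+\eta^{\kappa/5}\,\frac{K_n(f)}n\right\}.\tag{3.1}$$

*Moreover, $R_{n+1}(\omega,f)\le R_{n+1}(q_k,f)+\lambda_k+C\sqrt{K_n(f)}$.*

The device does not depend on $t$ or $\eta$, so both may be chosen to suit $n$ and $f$.

**Corollary 1.** *Assume (C1) and (C2), fix $k$, and put $\rho_n=\max_{t\le n}(t+1)r_t(q_k,f)$. For all $f\in\mathcal F$ and $n\ge1$,*

$$(n+1)\,r_n(\omega,f)\le\rho_n+C\big\{\rho_n\log(n+3)+\log^2(n+3)\big\}^{1-\kappa/20},\tag{3.2}$$

*where $C$ depends also on $\lambda_k$. The right side is $\{1+o(1)\}\rho_n$ when $\rho_n\ge(\log n)^{20/\kappa}$.*

*In particular, let $\mathcal G\subset\mathcal F$, $c>0$ and $0<\alpha<1$. If $\sup_{\mathcal G}r_n(q_k,f)$ is finite for every $n$ and at most $\{c+o(1)\}n^{-\alpha}$, then $\sup_{\mathcal G}r_n(\omega,f)\le\{c+o(1)\}n^{-\alpha}$.*

The last statement holds for all $\mathcal G$ at once, including single densities. So if some procedure attains the exact minimax constants at such rates adaptively over a family of subclasses, the Bayes predictive density of one fixed prior does too.

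## 4. Application to Linear Mixed Effects Models

Consider i.i.d. subjects with

$$y_i=X_i\beta+Z_i\mathbf b_i+\varepsilon_i,\qquad\mathbf b_i\sim N(0,D),\quad\varepsilon_i\sim N(0,\sigma^2I_{n_i}),$$

where $\mathbf b_i$ and $\varepsilon_i$ are independent given the design. Put $\psi=(\sigma^2,D)$ and $\Sigma_i(\psi)=\sigma^2I+Z_iDZ_i^\top$. There may be infinitely many covariates: $\beta$ lies in a separable Hilbert space $\mathcal H$ with norm $\|\beta\|^2=E|X_1\beta|^2$. We also use $\|\beta\|_\psi^2=E(X_1\beta)^\top\Sigma_1(\psi)^{-1}X_1\beta$.

**(L1)** The law of $(n_i,X_i,Z_i)$ is known, $n_i$ and $Z_i$ are bounded, and for some $c_0>0$, $E\exp(c_0|X_1\beta|^2)\le2$ whenever $\|\beta\|=1$.

**(L2)** The parameter $\theta=(\beta,\psi)$ lies in $\Theta=\{\|\beta\|\le b\}\times\Psi$, with $b>0$. Here $\Psi\subset\mathbb R^s$ is compact and convex with nonempty interior, $\sigma^2>0$ and $D\succeq0$ on $\Psi$, and the linear map $\psi\mapsto\Sigma_1(\psi)$ is injective into $L^2$.

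**(L3)** The candidate models are distinct subspaces $M\subset\mathcal H$, of finite dimensions $p_M$, whose union is dense. For some $0<\gamma<1$, $\sum_M\exp(-p_M^\gamma)<\infty$.

Centered Gaussian covariates with a fixed cluster size satisfy the moment condition in (L1), whatever their correlations. Let $\Theta_M=\{\theta\in\Theta:\beta\in M\}$ and

$$d_M^2=\min_{\beta'\in M}\|\beta-\beta'\|_\psi^2,\qquad\Lambda_n(\theta)=\min_M\,(p_M+nd_M^2).$$

Then $\Lambda_n$ is Shibata's benchmark, the best balance of variance and squared bias for an oracle that knows $\theta$. On the Kullback-Leibler scale it corresponds to $\Lambda_n/(2n)$.

**Theorem 3.** *Under (L1)–(L3) there are a constant $a$ and a prior $\omega=\sum_M\omega_M$, free of $n$, with $\omega_M$ a finite measure on $\Theta_M$, such that the following hold.*

*(i) (Validity.) For every $M$ and $\theta\in\Theta_M$, $R_n(\omega,f_\theta)\le\frac12(p_M+s)\log n+O(1)$.*

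*(ii) (Consistency.) For every $M$ and Lebesgue-almost every $\theta\in\Theta_M$, almost surely, $M$ is the unique minimizer over $M'$ of the description length $-\log\int f_{\theta'}(Y^n)\,\omega_{M'}(d\theta')$ for all large $n$.*

*(iii) (Efficiency.) For every $\theta\in\Theta$ with $\Lambda_n(\theta)\ge(\log n)^a$ for all large $n$,*

$$\limsup_{n\to\infty}\frac{2n\,r_n(\omega,f_\theta)}{\Lambda_n(\theta)}\le1.$$

Part (iii) covers every $\beta$ whose best approximation error in dimension $p$ is bounded below by a negative power of $p$. There is no conflict with Yang (2005), whose impossibility theorem concerns the worst-case risk at the parametric rate. Further procedures, such as those of Li, Yao, Craiu and Zou (2014) or a cross-validated lasso, can be added to the list used in the proof. The prior then satisfies (3.1) for them as well.

## 5. Conclusion

For i.i.d. models satisfying (C2), restricting attention to one mixture code costs nothing to first order at nonparametric rates, even when each sample size is judged separately. In this setting the slow convergence sometimes seen with mixture MDL comes from the choice of device.

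The results have limits. The device depends on the model and on the list, and we have no practical way to compute it. The true density must belong to $\mathcal F$; Ryabko (2016) shows that mixtures can be strictly suboptimal against arbitrary data. The remainder in (3.2) is too large to give exact constants at parametric rates, and we do not claim that its exponent is best. Theorem 3(iii) concerns the predictive density, which averages over models, and not a refit of the selected model. We do not know whether (C2) can be removed from Theorem 2.

## Appendix: Derivations and Technical Proofs

### A.1. Derivation of the device

**Proof of Proposition 1.** Take $N(\theta,I_J)$ with $J=\lceil e^{n/2}\rceil$, and let $f$ correspond to $\theta=0$. Give mass $1/2$ to zero and mass $1/(2J)$ to each coordinate unit vector. The marginal density is at least half that of $f$, which bounds the sum of the risks.

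Write $\sum_{i\le n}Y_i=\sqrt n\,z$ and $x_j=J^{-1}\exp(\sqrt n\,z_j-n/2)$. The $x_j$ are independent with mean $1/J$. The event $E_j=\{z_j>\sqrt n,\ \sum_{i\ne j}x_i\le2\}$ has probability at least $ce^{-n/2}/\sqrt n$. On it $x_j\ge1/2$, so at most five of these events occur together, and their union has probability at least $c/\sqrt n$. On $E_j$ the $j$th unit vector has posterior mass $w=x_j/(1+\sum_ix_i)\ge1/7$. Coordinate $j$ is then predicted by $(1-w)N(0,1)+wN(1,1)$, whose divergence from $N(0,1)$ is bounded below by Pinsker's inequality. ∎

**Proof of Lemma 1.** First add any point mass in $\mathcal F_0$ with length $2$. For integers $N,a\ge1$ put

$$\epsilon_{N,a}=\frac{(N+1)^{-4}}{a(a+1)},\qquad L_{N,a}=a+2\log(1/\epsilon_{N,a}).$$

A *system* is a family of sets $S_{N,a}\subset\mathcal F_0\times\mathbb N$ with $|S_{N,a}|\le e^a/\epsilon_{N,a}$. The second coordinate only serves to allow repetitions. Add each member of $S_{N,a}$ to the codebook as a point mass of length $L_{N,a}$. The Kraft sum is at most $1/2+e^{-2}+\sum\epsilon_{N,a}<1$, so each system defines a codebook and hence codes $Q_N$. Put $F_{N,a}(y^N)=\sum_{g\in S_{N,a}}g(y^N)$, and call the system *admissible* if

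$$\int\min(e^aQ_N,F_{N,a})\ge\epsilon_{N,a}|S_{N,a}|\quad\text{for all }N,a.\tag{A.1}$$

The empty system is admissible. Order systems by inclusion. In the union of a chain of admissible systems, each $S_{N,a}$ coincides with that of some member, because the sizes are bounded, while $Q_N$ is at least as large as for that member. So the union is admissible. By Zorn's lemma there is a maximal admissible system, which we now fix.

For every $g\in\mathcal F_0$,

$$\int\min\{e^aQ_N,F_{N,a}+g(y^N)\}-\int\min(e^aQ_N,F_{N,a})\le\epsilon_{N,a}.\tag{A.2}$$

Otherwise the first integral exceeds $\epsilon_{N,a}(|S_{N,a}|+1)$. It is at most $e^a$, so adding a copy of $g$ to $S_{N,a}$ respects the size bound. No code $Q_{N'}$ decreases, so all inequalities (A.1) hold for the larger system, contradicting maximality.

By $L^1$-continuity, (A.2) extends to every $f\in\mathcal F$. The difference of the integrands is nonnegative, and equals $f(y^N)$ where $e^aQ_N\ge F_{N,a}+f(y^N)$. This set therefore has $P_f$-probability at most $\epsilon_{N,a}$. Summing over $a$, outside an event of probability $(N+1)^{-4}$ we have

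$$e^aQ_N<F_{N,a}+f(Y^N)\quad\text{for all }a\ge1.$$

If $Q_N>0$, take $a=\lceil\Delta_N\rceil+1$. Then $f(Y^N)\le e^{a-1}Q_N$, so $F_{N,a}\ge e^aQ_N/2$, and

$$m\ge e^{-L_{N,a}-\sqrt{L_{N,a}}}F_{N,a}\ge\tfrac12\,\epsilon_{N,a}^2\,e^{-\sqrt{L_{N,a}}}\,Q_N.$$

Since $a\le\Delta_N+2$, this gives (2.4). ∎

### A.2. Proofs of Theorems 1 and 2

Fix $f$ and $n$, and assume $K=K_n(f)<\infty$, since otherwise there is nothing to prove. Write $\langle\cdot\rangle_N$ for the posterior mean given $Y^N$, taken over the entry $j$ and the density $g$. The negative part of $\log\{f(Y^N)/q_k(Y^N)\}$ has mean at most one. Hence the first term of (2.3) shows that $Q_N>0$ almost surely and

$$E_f\Delta_N\le CK,\qquad N=n,\ n+1.\tag{A.3}$$

**Proof of Theorem 1.** Take $N=n$ and let $T$ be the right side of the inequality in (2.4). On the event where that inequality holds, $\log\{f(Y^n)/m\}\le\Delta_n+T$, and the second term of (2.3) gives

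$$\big\langle e^{\sqrt{L_j}}\big\rangle_n\le3Q_n/m\le3e^T.$$

The function $\log^2(e+x)$ is concave for $x\ge0$, so

$$\langle L_j\rangle_n\le\log^2(e+3e^T)\le C\{\Delta_n+\log^2(n+1)\}.\tag{A.4}$$

Since $\int\sqrt{fg}=1-h^2(f,g)/2$, the variable

$$V=\int\Big\{\frac{g(Y^n)}{f(Y^n)}\Big\}^{1/2}e^{nh^2(f,g)/2}\,\pi(dg)=\frac m{f(Y^n)}\Big\langle\Big\{\frac{f(Y^n)}{g(Y^n)}\Big\}^{1/2}e^{nh^2(f,g)/2}\Big\rangle_n$$

has mean at most one. The enlarged codebook satisfies (C1) with $A+2$ in place of $A$, because only point masses were added. Inserting (C1) and applying Jensen's inequality,

$$n\langle h^2(f,g)\rangle_n\le2\log_+V+2(\Delta_n+T)+(A+2)\langle L_j\rangle_n+W.$$

By (A.3) and (A.4), the expectation of the right side over this event is at most $CK$. On the complementary event use $h^2\le2$. ∎

We record three inequalities. Let $f,g\in\mathcal F$ and $u\ge4$. Under (C2), $g>0$ almost surely under $f$, and integrating the tail bound gives

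$$E_f\log_+\frac f{ug}\le\frac B\kappa\,u^{-\kappa}h^2(f,g).\tag{A.5}$$

For $x>0$ we have $-2\log x-2(1-x)\le4(1-x)^2+\log_+\{1/(4x^2)\}$, by Taylor's formula if $x\ge1/2$ and directly if $x<1/2$. Taking $x=\sqrt{g/f}$ and using (A.5),

$$\mathrm{KL}(f,g)\le Ch^2(f,g).\tag{A.6}$$

Finally, any density $p$ satisfies $p\le4(\sqrt p-\sqrt f)^2$ on $\{p>uf\}$. Therefore

$$P_f(p>uf)\le\frac{4h^2(f,p)}u,\qquad E_f\log_+\frac p{uf}\le\frac{4h^2(f,p)}u.\tag{A.7}$$

The next lemma relates one prediction to the small step taken in (2.2).

**Lemma 2.** *Assume (C2). Let $\langle\cdot\rangle$ denote the mean over $g$ under a distribution on $\mathcal F$, and put $\bar g=\langle g\rangle$ and $S=\langle h^2(f,g)\rangle$. If $p$ is a density with $\mathrm{KL}(f,p)<\infty$ and $0<\eta\le4^{-4}$, then*

$$\mathrm{KL}(f,\bar g)-\mathrm{KL}(f,p)\le\frac1\eta E_f\Big\langle\frac g{\bar g}\log\Big(1-\eta+\eta\frac pg\Big)\Big\rangle+C\eta^{\kappa/5}\{S+h^2(f,p)\}.$$

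**Proof.** Fix the observation and write

$$v=\frac g{\bar g},\qquad z=\frac p{\bar g},\qquad d=(1-\eta)v+\eta,\qquad\chi=\Big\langle\frac{\eta(1-v)^2}d\Big\rangle.$$

The weighted arithmetic-geometric mean inequality gives $(1-\eta)v+\eta z\ge d\,z^{\eta/d}$. Also $\log(d/v)\ge1-v/d=\eta(1-v)/d$. Hence

$$\frac v\eta\log\Big(1-\eta+\eta\frac zv\Big)\ge\frac vd\,(\log z+1-v).$$

Since $\langle v\rangle=1$ and $1/d=1+(1-\eta)(1-v)/d$, we have

$$\langle v(1-v)/d\rangle=-\chi,\qquad\langle v/d\rangle=1-(1-\eta)\chi.$$

In particular $(1-\eta)\chi\le1$. It follows that

$$\begin{aligned}\log z-\Big\langle\frac v\eta\log\Big(1-\eta+\eta\frac zv\Big)\Big\rangle&\le\chi+(1-\eta)\chi\log_+z\\&\le\Big(1+2\log\frac1\eta\Big)\chi+\log_+\frac{\eta p}f+\log_+\frac{\eta f}{\bar g}.\end{aligned}\tag{A.8}$$

By (A.7), the second term on the right has mean at most $4\eta h^2(f,p)$. By (A.5) and the convexity of $x\mapsto\log_+(1/x)$, the third has mean at most $C\eta^\kappa S$.

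It remains to bound $E_f\chi$. The quantity $\eta(1-v)^2/d$ is at most one if $v<\sqrt\eta$. If $v\ge\sqrt\eta$, it is at most

$$2\eta(1+v^{-1/2})^2(1-\sqrt v)^2\le8\sqrt\eta\,(1-\sqrt v)^2.$$

Put $H=\langle(1-\sqrt v)^2\rangle\le2$. Convexity gives $h^2(f,\bar g)\le S$, so $\int\bar gH\le\langle h^2(\bar g,g)\rangle\le4S$. As $f\le2\bar g+2(\sqrt f-\sqrt{\bar g})^2$, we get $E_fH\le12S$.

If $v<\sqrt\eta$, then $f>\eta^{-1/4}g$ or $\bar g>\eta^{-1/4}f$. By (C2) and (A.7), $\langle P_f(v<\sqrt\eta)\rangle\le C\eta^{\kappa/4}S$. Thus $E_f\chi\le C\eta^{\kappa/4}S$. Now take expectations in (A.8) and use $\eta^{\kappa/4}\log(1/\eta)\le C\eta^{\kappa/5}$. ∎

**Proof of Theorem 2.** Put $N=n+1$. We first show that

$$E_f\log_+(Q_N/m)\le C\sqrt K.\tag{A.9}$$

On the event where (2.4) holds, this follows from (A.3). For the complement, let $g_0$ be the entry of length $2$. Then

$$\log_+\frac{Q_N}m\le\log_+\frac{Q_N}{f(Y^N)}+4+\sum_{i\le N}\log_+\frac{f(Y_i)}{g_0(Y_i)}.$$

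By Markov's inequality and (C2), each logarithm on the right has an exponential tail, so the $L^2$ norm of the right side is at most $CN$. By the Cauchy-Schwarz inequality the complement contributes at most $CN(N+1)^{-2}$. This proves (A.9). The redundancy bound follows because $Q_N\ge e^{-\lambda_k}q_k/3$.

By convexity of the divergence, (A.6) and Theorem 1,

$$r_n(\omega,f)\le C\,E_f\langle h^2(f,g)\rangle_n\le C\min(1,K/n).\tag{A.10}$$

This proves (3.1) if $\eta>4^{-4}$ or $\eta<1/N$. In the remaining range, decreasing $\eta$ by a factor of at most two, we may assume $\eta=1/l$ with $l\le N$. We may also assume $r_t(q_k,f)\le r_n(\omega,f)$.

Let $p=q_k(\cdot\,|Y^t)$. By (2.2) and Jensen's inequality,

$$\log\frac{Q_{k,t,\eta}}m=\log\Big\langle\prod_{i=t+1}^N\Big\{1-\eta+\eta\frac{p(Y_i)}{g(Y_i)}\Big\}\Big\rangle_N\ge\sum_{i=t+1}^N\xi_i,$$

where $\xi_i=\langle\log\{1-\eta+\eta p(Y_i)/g(Y_i)\}\rangle_N\ge\log(1-\eta)$. The posterior is symmetric in the observations, and $p$ depends only on $Y^t$. Hence $\xi_{t+1},\ldots,\xi_N$ have the same law. By (2.3) and (A.9),

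$$(N-t)\,E_f\xi_N\le\lambda_k+\log(3N^2)+C\sqrt K\le\lambda_k+C\sqrt K.\tag{A.11}$$

Let $\bar g=\langle g\rangle_n$ be the predictive density. Bayes' rule gives

$$\xi_N=\Big\langle\frac{g(Y_N)}{\bar g(Y_N)}\log\Big\{1-\eta+\eta\frac{p(Y_N)}{g(Y_N)}\Big\}\Big\rangle_n.$$

Apply Lemma 2 conditionally on $Y^n$ and take expectations. Since $h^2\le\mathrm{KL}$,

$$r_n(\omega,f)-r_t(q_k,f)\le\frac{E_f\xi_N}\eta+C\eta^{\kappa/5}\big\{E_f\langle h^2(f,g)\rangle_n+r_t(q_k,f)\big\}.$$

Both terms in braces are at most $CK/n$, by Theorem 1 and (A.10). Together with (A.11), this proves (3.1). ∎

**Proof of Corollary 1.** Let $w\ge1$ be the quantity in braces in (3.2), assumed finite. Since $r_t(q_k,f)\le\rho_n/(t+1)$, we have $K_n(f)\le Cw$. With $N=n+1$, take

$$\eta=w^{-1/4},\qquad N-t=\lceil Nw^{-1/8}/2\rceil.$$

Then $N/(t+1)\le1+w^{-1/8}$, so $Nr_t(q_k,f)\le\rho_n+w^{7/8}$. The two remainders in (3.1), multiplied by $N$, are $O(w^{7/8})$ and $O(w^{1-\kappa/20})$. This proves (3.2). For the last assertion, $\sup_{\mathcal G}\rho_n\le\{c+o(1)\}n^{1-\alpha}$. ∎

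### A.3. Proof of Theorem 3

Constants here depend only on the setting in (L1)–(L3), and $C_l$ may depend also on an integer $l$. The eigenvalues of $\Sigma_i(\psi)$ are bounded away from zero and infinity. Hence all the norms $\|\cdot\|_\psi$ are equivalent to $\|\cdot\|$, and $\|\cdot\|_{\psi'}^2\le(1+C|\psi-\psi'|)\|\cdot\|_\psi^2$. For $\beta'\in\mathcal H$ and $\psi'\in\Psi$, the formula for Gaussian divergences gives

$$2\,\mathrm{KL}(f_\theta,f_{\beta',\psi'})\le\|\beta-\beta'\|_{\psi'}^2+C|\psi-\psi'|^2.\tag{A.12}$$

Write $e_i=y_i-X_i\beta$, and drop the index when only one subject is involved.

*Step 1: condition (C2).* For distinct $\theta,\theta'\in\Theta$ put $\delta=\|\beta-\beta'\|+|\psi-\psi'|\le C$. Then

$$\log(f_\theta/f_{\theta'})\le C\delta\,\{1+|e|^2+|X(\beta-\beta')|^2/\delta^2\}.$$

The variable in braces has a uniformly exponential tail by (L1). So for some $c>0$, some $\kappa\in(0,1]$ and all $x\ge1$,

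$$P_\theta\{\log(f_\theta/f_{\theta'})>x\}\le Ce^{-2cx/\delta}\le Ce^{-c/\delta}e^{-cx/\delta}\le C\delta^2e^{-\kappa x}.$$

It remains to show that $\delta\le Ch$, where $h=h(f_\theta,f_{\theta'})$. For any statistic $U$,

$$|E_\theta U-E_{\theta'}U|\le h\,(2E_\theta U^2+2E_{\theta'}U^2)^{1/2}.$$

The choice $U=y^\top X(\beta-\beta')$ gives $\|\beta-\beta'\|\le Ch$. The choice $U=e^\top\{\Sigma(\psi')-\Sigma(\psi)\}e$, with the injectivity in (L2), gives $|\psi-\psi'|\le C(h+\|\beta-\beta'\|^2)\le Ch$.

*Step 2: the starting codebook.* Let $\nu_M$ be uniform on $\Theta_M$ and $L_M=p_M+c_1$, with $c_1\ge0$ large enough that the Kraft sum is at most $1/2$. We check (C1).

Multiplying a net of $\Psi$ with mesh $c/n$ by $e^{1/n}$ gives a set $\Psi_n$ of at most $(Cn)^s$ points with the following property. Each $\psi'\in\Psi$ has some $\psi''\in\Psi_n$ with

$$\Sigma_i(\psi')\preceq\Sigma_i(\psi'')\preceq e^{2/n}\Sigma_i(\psi'),$$

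and hence $f_{\beta',\psi'}(Y^n)\le Cf_{\beta',\psi''}(Y^n)$ for all $\beta'$. For fixed $\psi''$, maximizing over $\beta'\in M+\mathbb R\beta$ gives

$$\sup_{\beta'\in M}\log\frac{f_{\beta',\psi''}(Y^n)}{f_\theta(Y^n)}\le\log\frac{f_{\beta,\psi''}(Y^n)}{f_\theta(Y^n)}+\frac12U_M.$$

Here $U_M$ is the squared length of a projection, of rank at most $p_M+1$, of the stacked vectors $\Sigma_i(\psi'')^{-1/2}e_i$. Given the design, $U_M$ is stochastically at most $C\chi^2_{p_M+1}$. The first term on the right exceeds $x$ with probability at most $e^{-x}$. A union bound over $\Psi_n$ yields, for $x\ge0$,

$$P_\theta\Big[\sup_{\theta'\in\Theta_M}\log\frac{f_{\theta'}(Y^n)}{f_\theta(Y^n)}>C\{p_M+\log(n+1)+x\}\Big]\le e^{-x}.$$

Put $x=L_M+z$, sum over $M$, and integrate over $z\ge0$. This proves (C1).

Next let $\beta_M$ be the $\|\cdot\|$-projection of $\beta$ on $M$, and $\theta_M=(\beta_M,\psi)\in\Theta_M$. By convexity, $\theta_M+n^{-1/2}(\Theta_M-\theta_M)$ lies in $\Theta_M$, and it has $\nu_M$-mass $n^{-(p_M+s)/2}$. Restricting the mixture to this set and using Jensen's inequality and (A.12),

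$$R_n(\nu_M,f_\theta)\le\tfrac12(p_M+s)\log n+C(nd_M^2+1).\tag{A.13}$$

*Step 3: the procedures.* Fix $M$ and write $p=p_M$. Given $\beta'\in M$ and $\psi'\in\Psi$, let $v_1,\ldots,v_p$ be a basis of $M$ that is orthonormal for $\|\cdot\|_{\psi'}$. From a block of $u$ new subjects form

$$\beta^+=\beta'+\frac1u\sum_i\zeta_i,\qquad\zeta_i=\sum_{j=1}^pv_j\,(X_iv_j)^\top\Sigma_i(\psi')^{-1}(y_i-X_i\beta').\tag{A.14}$$

This does not depend on the basis, and its mean is the $\|\cdot\|_{\psi'}$-projection of $\beta$ on $M$. By (L1), each coordinate of $\zeta_i$ has second moment at most $1+C|\psi'-\psi|+C\|\beta'-\beta\|^2$. Therefore

$$E\|\beta^+-\beta\|_{\psi'}^2\le(1+C|\psi'-\psi|+C\|\beta'-\beta\|^2)(d_M^2+p/u).\tag{A.15}$$

For an integer $l\ge3$ we define a procedure $q_{M,l}$. With $t<l$ subjects it predicts by a fixed density. With $t\ge l$ it uses three blocks, of sizes $u$, $u$ and $t-2u$, where $u=\lfloor t/l\rfloor$. Put $x=d_M^2+p/t$.

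On the first block apply (A.14) with $\beta'=0$ and a fixed $\psi'$, obtaining $\tilde\beta$. Here $E\|\zeta_i\|^4\le Cp^2$. For i.i.d. centered vectors, the fourth moment of the norm of a sum of $u$ terms is at most $3u^2$ times that of one term. Hence $E\|\tilde\beta-\beta\|^4\le C_lx^2$.

Write $\Sigma_i(\psi)=\sum_j\psi_jG_{ij}$. The matrix $\Gamma=(E\operatorname{tr}G_{1j}G_{1j'})$ is invertible by (L2). On the second block put $\tilde e_i=y_i-X_i\tilde\beta$, and average the vectors $\Gamma^{-1}(\tilde e_i^\top G_{ij}\tilde e_i)_{j\le s}$. Given $\tilde\beta$, this average has mean $\psi+O(\|\tilde\beta-\beta\|^2)$ and variance at most $C(1+\|\tilde\beta-\beta\|^4)/u$. Its projection $\hat\psi$ on $\Psi$ thus satisfies $E|\hat\psi-\psi|^2\le C_l(x^2+1/t)$.

On the third block apply (A.14) with $(\tilde\beta,\hat\psi)$, obtaining $\hat\beta$, and predict by $f_{\hat\beta,\hat\psi}$. By (A.12), (A.15) and $xt^{-1/2}\le x^2+1/t$,

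$$2r_t(q_{M,l},f_\theta)\le\frac l{l-2}\,x+C_l\Big(x^2+\frac1t\Big).\tag{A.16}$$

*Step 4: the three assertions.* Increasing $\gamma$ if necessary, assume $\gamma\ge2/3$. Let $q_{M,2}$ be the predictive density of $\nu_M$. List all $q_{M,l}$, $l\ge2$, with $\lambda_{M,l}=p_M^\gamma+2\log l+c_2$, where $c_2$ ensures Kraft's inequality. By (L3) and (A.12), $\mathcal F_0=\{f_\theta:\theta\in\bigcup_M\Theta_M\}$ is $L^1$-dense in the model. Let $\omega$ be the resulting device. Assign each added point mass to one model containing it, and let $\omega_M$ be the part of $\omega$ made up of $\nu_M$ and the point masses assigned to $M$.

Since $\omega\ge e^{-L_M-\sqrt{L_M}}\nu_M$, (i) follows from (A.13).

For (ii) we use the argument of Doob (1949). The $\nu_M$ are mutually singular and give no mass to countable sets. Under the prior, the event that entry $\nu_M$ was drawn is therefore almost surely determined by $\theta$. By identifiability and the law of large numbers, it is almost surely determined by $(Y_1,Y_2,\ldots)$. By martingale convergence, its posterior probability tends to one almost surely, for $\nu_M$-almost every $\theta$. Once that probability exceeds $1/2$, $M$ has the unique shortest description length.

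For (iii) take $a=11/\{\kappa(1-\gamma)\}$, and let $M$ attain $\Lambda_n=\Lambda_n(\theta)$. By (A.13), $K_n(f_\theta)\le C\Lambda_n\log n$ for large $n$. Fix $l\ge3$. Since $a\ge3$, we have $\sqrt{K_n}+\lambda_{M,l}\le C_l\Lambda_n^\gamma$. Apply (3.1) to $q_{M,l}$ with

$$t=\lceil n(1-1/l)\rceil,\qquad\eta=\Lambda_n^{-(1-\gamma)/2}.$$

The remainder, multiplied by $n$, is at most

$$C_l\Lambda_n^{(1+\gamma)/2}+C\Lambda_n^{1-\kappa(1-\gamma)/10}\log n=o(\Lambda_n).$$

In (A.16), $nx\le\Lambda_nl/(l-1)$. The union of the models is dense, so $\Lambda_n=o(n)$ and $x\to0$, while $\Lambda_n\to\infty$. Hence

$$\limsup_{n\to\infty}\frac{2n\,r_n(\omega,f_\theta)}{\Lambda_n}\le\frac{l^2}{(l-1)(l-2)}.$$

Letting $l\to\infty$ completes the proof. ∎
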